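\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Model-Free Robust $Q$-learning under Wasserstein Uncertainty:\\ Convergence and Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neufeld and Sester proved almost sure convergence of a $Q$-learning algorithm for Markov decision problems whose transition law lies in a Wasserstein ball. Their algorithm needs the reference kernel at every step to compute a dual multiplier. We remove this requirement by storing one additional number per state-action pair and updating it from the observed transition. The resulting algorithm converges along any trajectory that visits every pair infinitely often. Our condition on the learning rates is weaker than square summability, and in every nondegenerate model it is necessary, however the multiplier is chosen. We also determine the exact almost sure order of the error for rescaled linear rates. A variance-reduced version, again with constant memory per pair, finds an $\eta$-accurate robust $Q$-function and an $\eta$-optimal policy from $\widetilde O((1-\alpha)^{-4}\eta^{-2})$ transitions per pair, where $\alpha$ is the discount factor. This bound does not depend on the radius of the ball or on the transport cost. For estimating the $Q$-function it is optimal in the worst case, up to logarithmic factors.
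\end{abstract}

\section{Introduction}
$Q$-learning \cite{WD,JJS} solves a Markov decision problem from observed transitions. It keeps a table indexed by the state-action pairs, corrects one entry after each observation, and never uses the transition probabilities.

If the law that generates the data may differ from the law under which the policy will be used, one can optimize against the worst kernel in an ambiguity set \cite{Iy,NE}. Neufeld and Sester \cite{NS} gave a $Q$-learning algorithm for the case of a Wasserstein ball around a reference kernel. Their main theorem states that it converges almost surely to the optimal robust $Q$-value function under the Robbins--Monro conditions. However, each step computes a dual multiplier by maximizing an expectation under the reference kernel. If this kernel is unknown, it has to be estimated and stored, which takes $|\X|^2|A|$ numbers for a state space $\X$ and an action space $A$. The theorem also gives no rate.

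Several later works address these points. Lauri\`ere, Neufeld and Park \cite{LNP} prove finite-time bounds for a mean-field extension, in which the multiplier is still computed from the reference law. Multilevel Monte Carlo methods, introduced for Kullback--Leibler balls in \cite{Liu}, cover average-reward problems with Wasserstein balls \cite{WV,XGA}, but draw batches of successors from a simulator. Along a single trajectory, dual variables are learned on separate time scales in \cite{Liang}, for Cressie--Read divergences, and against frozen targets by Mandal, Murthy and Srikant \cite{MMS}. The first version of \cite{MMS} includes Wasserstein balls and obtains accuracy $\eta$ from $\widetilde O(\eta^{-2})$ steps of a mixing chain, for fixed problem parameters. Variance reduction for Kullback--Leibler balls is developed in \cite{WSBZ}; see also \cite{JL} for recent work on synchronous and asynchronous robust $Q$-learning. Among methods that store an estimated kernel, Xu, Panaganti and Kalathil \cite{XPK} use
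\[
\widetilde O\Big(|\X||A|\,H^5\big(1+(\operatorname{diam}\X/\varepsilon)^q\big)^2\eta^{-2}\Big)
\]
samples for a $q$-Wasserstein ball of radius $\varepsilon$ and a finite horizon $H$, where one factor $H$ is due to the time dependence of their kernel. The average-reward bounds of \cite{LCS} depend on the smallest positive transition probability.

We strengthen the main theorem of \cite{NS} in two steps. Theorem~\ref{thm_main} shows that the reference kernel is not needed. One multiplicative update of the multiplier per transition suffices, without a simulator, inner loops or mixing assumptions. The theorem identifies exactly which learning rates are admissible, and it shows that knowing the kernel would not enlarge this class. Theorem~\ref{thm_vr} shows that a variance-reduced version needs $\widetilde O(H^4\eta^{-2})$ transitions per pair, where now $H=1/(1-\alpha)$. It uses constant memory per pair, and the bound is free of the radius, the diameter and the transition probabilities. We know of no earlier model-free algorithm with such a guarantee. In both results the reward function and the transport cost are known to the agent, as in \cite{NS}.

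The main difficulty is that the dual objective is piecewise linear, with slopes that cannot be bounded uniformly in the radius and the cost. Its maximizer need not be unique and can jump when $Q$ changes. We therefore control the regret of the multipliers and do not try to track the maximizer. Placing a weighted no-regret learner inside a $Q$-learning average is the idea behind V-learning \cite{JLWY}. Our learner is the Prod update \cite{CMS} with fixed-share mixing \cite{HW}, and we adapt the Soft-Bayes analysis of \cite{OLL} to dispense with a bound on the slopes. Recentering and monotone updates come from \cite{SWWYY,Wa}. The additional ingredient for the Wasserstein dual is a control variate given by a chord over an interval of nearly optimal multipliers.

Section~\ref{sec_setting} fixes the setting, Section~\ref{sec_algo} contains the algorithms and the main results, and Section~\ref{sec_examples} gives two examples, including the lower bound. Auxiliary results and proofs are in Appendices~\ref{sec_aux} and~\ref{sec_proofs}.

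\section{Setting and Preliminaries}\label{sec_setting}
\subsection{Setting}
Let $\X$ and $A$ be finite, and write $i=(x,a)$ for a state-action pair. Let $\alpha\in(0,1)$ be the discount factor, put $H:=1/(1-\alpha)$, and let $r:\X\times A\times\X\to[0,1]$ be the reward function. Any real reward function can be brought into this range by an increasing affine map. Given ambiguity sets $\mathcal P(i)$ of probability measures on $\X$, the robust value of a Markov policy $\pi$ and the optimal value are
\[
V^\pi(x):=\inf\E\Big[\sum_{t\ge0}\alpha^t r(X_t,a_t,X_{t+1})\,\Big|\,X_0=x\Big],\qquad V(x):=\sup_\pi V^\pi(x).
\]
The infimum runs over all sequences of kernels under which $X_{t+1}$ is drawn from a member of $\mathcal P(X_t,a_t)$.

The data come from an unknown reference kernel $i\mapsto\hP(i)$. On a filtered probability space $(\Omega,\F,(\F_t)_{t\in\N_0},\PP)$, the agent is at an $\F_t$-measurable pair $I_t$ at time $t$. She observes an $\F_{t+1}$-measurable successor $X_t'$ whose conditional law given $\F_t$ is $\hP(I_t)$. On a single trajectory, $I_t=(X_t,a_t)$ and $X'_t=X_{t+1}$, and the actions may be randomized and depend on the whole past. With a simulator, $I_t$ is chosen freely. Throughout Section~\ref{sec_algo} we assume that almost surely every pair is visited infinitely often.

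\subsection{Specification of the Ambiguity Sets}
Fix a budget $\rho>0$ and a cost $c:\X\times\X\to[0,\infty]$ with $c(z,z)=0$ for all $z$. We set
\[
\mathcal P(i):=\Big\{P:\ \text{there is a coupling $\chi$ of $\hP(i)$ and $P$ with }\int c\,d\chi\le\rho\Big\}.
\]
Both ambiguity sets of \cite{NS} are of this form with $\rho=\varepsilon^q$. The first is the $q$-Wasserstein ball of radius $\varepsilon$ on $\X\subset\R^d$, for which $c(z,y)=\|z-y\|^q$. In the second, a state lists the last $h$ values of a time series, and $c(z,y)$ equals $\|z_h-y_h\|^q$ if the first $h-1$ components agree and $\infty$ otherwise.

\subsection{Definition of Operators}
Let $\Pi$ be the projection of $\R$ onto $[0,H]$. For $Q:\X\times A\to\R$ define
\[
f_i^Q(y):=r(i,y)+\alpha\,\Pi\Big(\max_{a'\in A}Q(y,a')\Big)\in[0,H],\qquad
\T Q(i):=\min_{P\in\mathcal P(i)}\E_P\big[f_i^Q\big].
\]
We have $\|f_i^Q-f_i^{Q'}\|_\infty\le\alpha\|Q-Q'\|_\infty$, and $\T$ is a monotone $\alpha$-contraction. Its fixed point $Q^*$ takes values in $[0,H]$, so the projection is inactive there. By robust dynamic programming \cite{Iy,NE}, $Q^*$ is the optimal robust $Q$-value function and $V=\max_aQ^*(\cdot,a)$. We write $f_i^*:=f_i^{Q^*}$.

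\begin{defn}[Dual target]
For $f:\X\to\R$, $u\ge0$ and $z\in\X$ let
\[
\phi(f,u,z):=\min_{y:\,c(z,y)<\infty}\Big\{f(y)+Hu\Big(\frac{c(z,y)}{\rho}-1\Big)\Big\},\qquad
G_i(f,u):=\E_{Z\sim\hP(i)}\big[\phi(f,u,Z)\big].
\]
Let $s(f,u,z):=H(c(z,y)/\rho-1)$, where $y$ is the first minimizer in a fixed ordering of $\X$.
\end{defn}

With $\lambda=Hu/\rho$, the number $\phi(f,u,z)$ is the target $-(-f)^{\lambda c}(z)-\rho\lambda$ of \cite{NS}. We call $u$ the multiplier. Neither $\phi$ nor $s$ involves $\hP$.

\begin{prop}\label{prop_dual}
Let $f:\X\to[0,H]$ and $z\in\X$.
\begin{itemize}
\item[(i)] The map $u\mapsto\phi(f,u,z)$ is concave and continuous, with supergradient $s(f,u,z)$. The map $u\mapsto\phi(f,u,z)+Hu$ is nondecreasing. Both $\phi(f,u,z)$ and $u\,s(f,u,z)$ lie in $[-Hu,H-Hu]$.
\item[(ii)] The function $\phi$ is nondecreasing in its first argument and $1$-Lipschitz in it for the supremum norm.
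\item[(iii)] We have $\min_{P\in\mathcal P(i)}\E_P[f]=\max_{u\ge0}G_i(f,u)=\max_{u\in[0,1]}G_i(f,u)$.
\end{itemize}
\end{prop}

\section{The Model-Free Robust $Q$-learning Algorithm}\label{sec_algo}
Let $(\gamma_n)_{n\in\N}\subset[0,1]$ be deterministic learning rates with $\sum_n\gamma_n=\infty$, and put $\bar\gamma_n:=\sup_{k\ge n}\gamma_k>0$. For nonincreasing rates, $\bar\gamma_n=\gamma_n$.

\begin{algorithm}[ht]
\caption{Model-free robust $Q$-learning}\label{algo_1}
\textbf{Input} $r$, $\alpha$, $c$, $\rho$, learning rates $(\gamma_n)$, and any $Q_0:\X\times A\to\R$.

Set $u(i)\gets1/2$ for all $i$. For $t=0,1,\dots$ do the following.
\begin{enumerate}
\item Let $i=I_t$, $z=X_t'$ and $f=f_i^{Q_t}$. Let $n$ be the number of visits to $i$, including this one.
\item Set $v\gets(1-\gamma_n)u(i)+\gamma_n/2$.
\item Leave all other entries of $Q_t$ unchanged and set
\begin{equation}\label{eq_Q}
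Q_{t+1}(i):=(1-\gamma_n)Q_t(i)+\gamma_n\,\phi(f,v,z).
\end{equation}
\item Set $\displaystyle u(i)\gets v+\frac{\gamma_n}{4H\sqrt{\bar\gamma_n}}\,v(1-v)\,s(f,v,z)$.
\end{enumerate}
\textbf{Output} The sequence $(Q_t)_{t\in\N_0}$.
\end{algorithm}

Apart from the projection $\Pi$, the update \eqref{eq_Q} is that of \cite{NS}. Steps 2 and 4 replace their maximization under $\hP$. Step 4 raises the multiplier if the minimizer in $\phi$ spends more than the budget $\rho$, and lowers it if it spends less. The multiplier stays in $(0,1)$ by Lemma~\ref{lem_step}.

\begin{defn}[Admissible rates]
Let $n_0:=0$, and let $n_j$ be the least $n$ with $\sum_{n_{j-1}<k\le n}\gamma_k\ge1$. Put $J_j:=\{n_{j-1}+1,\dots,n_j\}$. For $b\in(0,1]$, let $m_j(b)$ be the least cardinality of a set $S\subset J_j$ with $\sum_{k\in S}\gamma_k\ge b$. The rates are \emph{admissible} if
\[
\sum_{j\ge1}2^{-m_j(b)}<\infty\qquad\text{for every }b\in(0,1].
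\]
\end{defn}

\begin{lem}\label{lem_rates}
Each of the conditions $\sum_n\gamma_n^2<\infty$ and $\gamma_n\log n\to0$ implies admissibility. Admissible rates tend to $0$. Nonincreasing rates are admissible if and only if $\gamma_n\log n\to0$.
\end{lem}

We call the model \emph{nondegenerate} if there is a pair $i$ for which no $u\ge0$ satisfies $\phi(f_i^*,u,z)=Q^*(i)$ for all $z$ in the support of $\hP(i)$. In other words, the noise cannot be removed by a choice of the multiplier. Since $\phi(f,u,z)\le f(z)$, it suffices that $f_i^*(z)<Q^*(i)$ for some $i$ and some $z$ in that support.

\begin{thm}\label{thm_main}
Let $(Q_t)$ be the output of Algorithm~\ref{algo_1}.
\begin{itemize}
\item[(i)] If the rates are admissible, then $Q_t\to Q^*$ almost surely.
\item[(ii)] If the rates are not admissible and the model is nondegenerate, then $\PP(Q_t\to Q^*)=0$. This remains true if $v$ in \eqref{eq_Q} is replaced by any $\F_t$-measurable multiplier in $[0,\infty)$, in particular by an exact maximizer of $G_i(f,\cdot)$.
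\item[(iii)] Let $\gamma_n=\kappa/(n+\kappa)$ with $\kappa>H/2$, and suppose that the relative frequency of visits to each pair converges almost surely to a positive limit. Then, almost surely,
\[
\limsup_{t\to\infty}\sqrt{\frac{t}{\log\log t}}\;\|Q_t-Q^*\|_\infty<\infty .
\]
If the model is nondegenerate, this upper limit is almost surely positive.
\end{itemize}
\end{thm}

\begin{rem}
The hypothesis of the main theorem of \cite{NS} amounts to infinitely many visits to each pair, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. Part (i) therefore gives the same conclusion, for both of their ambiguity sets, under a weaker hypothesis and without the reference kernel. The condition $\gamma_n\log n\to0$ is classical in stochastic approximation with bounded noise \cite{Be}. Admissibility is a block condition in the spirit of Prokhorov's strong law of large numbers.
\end{rem}

We next reduce the variance of the target. The data are processed in rounds. A \emph{round with quota $n$} ends when every pair has been visited $n$ times since the round began, and only the first $n$ successors of each pair are used.

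Fix an accuracy $\eta\in(0,1]$, a level $\delta\in(0,1)$, and a number $\sigma\ge0$ with
\begin{equation}\label{eq_sigma}
\operatorname{Var}_{Z\sim\hP(i)}\big(\phi(f_i^*,u,Z)\big)\le\sigma^2\qquad\text{for all $i$ and all $u\in[0,1]$}.
\end{equation}
By Proposition~\ref{prop_dual}(i), $\sigma=H$ is always allowed. Put
\[
K:=\lceil\log_2(24H^2/\eta)\rceil,\qquad L:=\log\big(24K^2H|\X||A|/\delta\big).
\]
For an error level $\Delta>0$ put $\tau:=\Delta/(24H)$, $\beta:=\tau/(192H\Delta)$, and
\[
N_1:=\Big\lceil\frac{H^2L}{\Delta^2}\Big\rceil,\qquad
N_2:=\Big\lceil\Big(\frac{2(\sigma+\Delta)^2}{\tau^2}+\frac H\tau\Big)L\Big\rceil,\qquad
N_3:=\Big\lceil\frac{768H\Delta L}{\tau^2}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{Variance-reduced robust $Q$-learning}\label{algo_2}
\textbf{Input} $r$, $\alpha$, $c$, $\rho$, $\eta$, $\delta$, $\sigma$.

Set $Q\gets0$. For $\Delta=H,H/2,H/4,\dots$, as long as $\Delta>\eta$, run the following epoch. Set $\bar Q\gets Q$, and perform the three steps for all pairs $i$ in parallel, with $\bar f:=f_i^{\bar Q}$.
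\begin{enumerate}
\item \emph{Localization.} To test a point $u\in(0,1)$, use a round with quota $N_1$ to form the empirical means $\widehat G$ of $\phi(\bar f,u,\cdot)$ and $\widehat D$ of $u\,s(\bar f,u,\cdot)$. Call $u$ \emph{accepted} if $\widehat G\ge\bar Q(i)-4\Delta$. Otherwise call it \emph{low} if $\widehat D>-\Delta$ and \emph{high} if $\widehat D\le-\Delta$.

Run two bisections of $[0,1]$ with $K$ midpoint tests each. The first keeps the right half exactly when the midpoint is low. The second keeps the left half exactly when the midpoint is high. Let $u_0$ and $u_1$ be the respective right endpoints of the final intervals, and put $u_v:=(1-v)u_0+vu_1$.
\item \emph{Recentering.} Use a round with quota $N_2$ to form the empirical means $g_l$ of $\phi(\bar f,u_l,\cdot)$ for $l=0,1$. Write $d_l(z):=g_l-\phi(\bar f,u_l,z)$.
\item \emph{Improvement.} Repeat the following round, with quota $N_3$, $\lceil2H\rceil$ times. With $f:=f_i^Q$, define
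\begin{align*}
\psi(v,z)&:=\phi(f,u_v,z)+(1-v)d_0(z)+v\,d_1(z),\\
\psi'(v,z)&:=(u_1-u_0)\,s(f,u_v,z)+d_1(z)-d_0(z).
\end{align*}
Start from $v_1=1/2$. After the $k$-th successor $Z_k$, set $v_{k+1}=v_k+\beta v_k(1-v_k)\psi'(v_k,Z_k)$. At the end of the round set
\[
Q(i)\gets\max\Big\{Q(i),\ \frac1{N_3}\sum_{k=1}^{N_3}\psi(v_k,Z_k)-2\tau\Big\}.
\]
\end{enumerate}
\textbf{Output} $Q$ and a policy $\pi(x)\in\operatorname{argmax}_aQ(x,a)$.
\end{algorithm}

All empirical means are running sums, and $f$, $\bar f$ and $d_l$ are evaluated from $Q$ and $\bar Q$ when needed. Thus Algorithm~\ref{algo_2} stores a fixed number of reals per pair and does not keep past transitions.

\begin{thm}\label{thm_vr}
With probability at least $1-\delta$, the output of Algorithm~\ref{algo_2} satisfies
\[
Q^*-\eta\le Q\le Q^*\qquad\text{and}\qquad V^\pi\ge V-\eta .
\]
There is a universal constant $C$ such that the algorithm uses at most $CK(K+H)$ rounds, and the sum $N$ of their quotas satisfies
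\[
N\le CL\Big(\frac{H^2(\sigma^2+K)}{\eta^2}+\frac{H^4}{\eta}\Big).
\]
In particular, $\sigma=H$ gives $N=\widetilde O(H^4\eta^{-2})$ for every cost $c$, every budget $\rho$ and every reference kernel.
\end{thm}

\begin{rem}
With a simulator, the algorithm draws $|\X||A|N$ samples. On a single trajectory, suppose that $(I_t)$ is an irreducible aperiodic Markov chain with smallest stationary probability $\mu_{\min}$ and mixing time $t_{\mathrm{mix}}$. There is a universal $C'$ such that, from any initial pair, every pair is visited at least $t\mu_{\min}/2$ times in $t$ steps with probability at least $1-\delta'$, provided that $t\ge C't_{\mathrm{mix}}\mu_{\min}^{-1}\log(4|\X||A|/\delta')$; see the appendix of \cite{LWCGC}. Applying this to each round shows that, with probability at least $1-\delta$, the algorithm stops after
\[
\widetilde O\Big(\frac{H^4}{\mu_{\min}\eta^2}+\frac{H\,t_{\mathrm{mix}}}{\mu_{\min}}\Big)
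\]
steps. It does not need to know $\mu_{\min}$ or $t_{\mathrm{mix}}$.
\end{rem}

\begin{rem}
Suppose that $c\le c_{\max}<\infty$, and let $p:=\min\{1,\rho/c_{\max}\}$. Moving a fraction $p$ of the mass to a minimizer of $V$ shows that $\max V\le1+(1-p)\max V+p\min V$. Hence $f_i^*$ has oscillation at most $1+1/p\le2/p$. Since $\phi(f,u,z)+Hu\in[\min f,\max f]$, condition \eqref{eq_sigma} holds with $\sigma=1/p$. For a fixed Wasserstein radius on a fixed state space, Theorem~\ref{thm_vr} therefore gives $N=\widetilde O(H^2\eta^{-2}+H^4\eta^{-1})$.
\end{rem}

\section{Examples}\label{sec_examples}
The first example checks the hypotheses of Theorem~\ref{thm_main} in a model from \cite{NS}. The second shows that the order $H^4\eta^{-2}$ in Theorem~\ref{thm_vr} cannot be improved uniformly over state spaces.

\begin{exa}[Coin Toss]
Let $\X=\{0,\dots,10\}$, $A=\{-1,0,1\}$, $q=1$, and $\hP(i)=\operatorname{Bin}(10,1/2)$ for all $i$. Before normalization, action $0$ pays $0$. Action $a=\pm1$ pays $1$ if $a(y-x)>0$ and $-1$ otherwise. All pairs share one ambiguity set, and action $0$ is always available, so $V$ has oscillation at most $1$. For $i=(0,1)$, it follows that $y=0$ is the only minimizer of $f_i^*$. The Dirac measure at $0$ has distance $5$ from $\hP(i)$. For every $\varepsilon<5$ we thus have $f_i^*(0)<Q^*(i)$, and the model is nondegenerate.

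Choose the actions uniformly at random. Then Algorithm~\ref{algo_1} converges for $\gamma_n=n^{-1/3}$, whereas no multiplier rule gives convergence for $\gamma_n=1/\log(n+2)$. The values $\alpha=0.45$ and $\gamma_n=1/(n+1)$ used in \cite{NS} satisfy $\kappa=1>H/2$, so the upper limit in Theorem~\ref{thm_main}(iii) is positive and finite.
\end{exa}

\begin{exa}[An Exhausted Budget]\label{exa_lower}
Fix $q\in\N$, $\varepsilon>0$, $\alpha\in[1/2,1)$, $0<\eta\le H/18$, $k\in\N$ and a finite set $A$. Choose $R\ge2\varepsilon$ with $H^2(\varepsilon/R)^q\le\eta/2$. Let $\X\subset\R$ consist of $0$ and the points $x_j=2jR$ and $y_j=x_j+2^{1/q}\varepsilon$ for $1\le j\le k$. We use the $q$-Wasserstein ball of radius $\varepsilon$. The reward is $0$ when the current state is one of the $x_j$, and $1$ otherwise.

Under the kernel $\hP_0$, the states $0$ and $y_j$ lead to $0$, and each pair $(x_j,a)$ leads to $x_j$ or $y_j$ with probability $1/2$ each. For $i=(x_j,a)$, the kernel $\hP_i$ differs only in that $i$ leads to $y_j$ with probability $1/2+\theta$ and to $x_j$ otherwise, where $\theta:=9\eta/H^2$. Under $\hP_0$ the budget is just enough to keep the process at $x_j$ forever. Under $\hP_i$ it is not.
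\end{exa}

\begin{prop}\label{prop_lower}
In Example~\ref{exa_lower}, consider any adaptive procedure with access to a simulator and unlimited memory. Suppose that under $\hP_0$ and under each $\hP_i$ it stops almost surely and returns $Q$ with $\|Q-Q^*\|_\infty\le\eta$ with probability at least $2/3$. Then its expected number of samples under $\hP_0$ is at least $(|\X|-1)|A|H^4/(3000\eta^2)$.
\end{prop}

Without uncertainty, the optimal order is $|\X||A|H^3\eta^{-2}$ up to logarithms \cite{AMK}. Proposition~\ref{prop_lower} concerns the estimation of $Q^*$ in the worst case over state spaces. We do not claim that Algorithm~\ref{algo_2} is optimal for each fixed cost and radius.

\begin{thebibliography}{99}\small
\bibitem{AMK} M.~G. Azar, R.~Munos, H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Mach. Learn.} 91, 2013.
\bibitem{BDT} D.~Bartl, S.~Drapeau, L.~Tangpi. Computational aspects of robust optimized certainty equivalents and option pricing. \emph{Math. Finance} 30, 2020.
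\bibitem{Be} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} 66, 2007.
\bibitem{Fr} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{HW} M.~Herbster, M.~K. Warmuth. Tracking the best expert. \emph{Mach. Learn.} 32, 1998.
\bibitem{Iy} G.~N. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.} 30, 2005.
\bibitem{JJS} T.~Jaakkola, M.~I. Jordan, S.~P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. \emph{Neural Comput.} 6, 1994.
\bibitem{JL} Y.~Jiao, G.~Li. Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656.
\bibitem{JLWY} C.~Jin, Q.~Liu, Y.~Wang, T.~Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
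\bibitem{KCG} E.~Kaufmann, O.~Capp\'e, A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{LNP} M.~Lauri\`ere, A.~Neufeld, K.~Park. Robust $Q$-learning for mean-field control under Wasserstein uncertainty in common noise. arXiv:2606.20356.
\bibitem{LWCGC} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, Y.~Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{Liang} Z.~Liang et al. Single-trajectory distributionally robust reinforcement learning. \emph{ICML}, 2024.
\bibitem{Liu} Z.~Liu et al. Distributionally robust $Q$-learning. \emph{ICML}, 2022.
\bibitem{LCS} C.~Lu, Z.~Chen, N.~Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.
\bibitem{MMS} S.~Mandal, Y.~Murthy, R.~Srikant. Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. arXiv:2510.01721. First version: Finite-time bounds for distributionally robust TD learning with linear function approximation.
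\bibitem{NS} A.~Neufeld, J.~Sester. Robust $Q$-learning algorithm for Markov decision processes under Wasserstein uncertainty. \emph{Automatica} 168, 2024. arXiv:2210.00898.
\bibitem{NE} A.~Nilim, L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.} 53, 2005.
\bibitem{OLL} L.~Orseau, T.~Lattimore, S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{ALT}, 2017.
\bibitem{SWWYY} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem{Wa} M.~J. Wainwright. Variance-reduced $Q$-learning is minimax optimal. arXiv:1906.04697.
\bibitem{WSBZ} S.~Wang, N.~Si, J.~Blanchet, Z.~Zhou. Sample complexity of variance-reduced distributionally robust Q-learning. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{WV} Y.~Wang, A.~Velasquez, G.~Atia, A.~Prater-Bennette, S.~Zou. Model-free robust average-reward reinforcement learning. \emph{ICML}, 2023.
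\bibitem{WD} C.~J.~C.~H. Watkins, P.~Dayan. Q-learning. \emph{Mach. Learn.} 8, 1992.
\bibitem{XGA} Y.~Xu, S.~Ganesh, V.~Aggarwal. Efficient Q-learning and actor-critic methods for robust average-reward reinforcement learning. arXiv:2506.07040.
\bibitem{XPK} Z.~Xu, K.~Panaganti, D.~Kalathil. Improved sample complexity bounds for distributionally robust reinforcement learning. \emph{AISTATS}, 2023.
\end{thebibliography}

\appendix
\section{Auxiliary Results and Proofs}
\subsection{Auxiliary Results}\label{sec_aux}
We use two standard inequalities for martingale differences $(\xi_k)$ and $x>0$. If $\xi_k$ lies in a predictable interval of deterministic length $l_k$, the maximal Azuma--Hoeffding inequality states that
\begin{equation}\label{eq_AH}
\PP\Big(\max_{m\le n}\sum_{k\le m}\xi_k\ge x\Big)\le\exp\Big(-\frac{2x^2}{\sum_{k\le n}l_k^2}\Big).
\end{equation}
If $|\xi_k|\le B$ and all conditional variances are at most $\nu$, Freedman's inequality \cite{Fr} gives
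\begin{equation}\label{eq_Fr}
\PP\Big(\Big|\frac1n\sum_{k\le n}\xi_k\Big|\ge x\Big)\le2\exp\Big(-\frac{nx^2}{2\nu+2Bx/3}\Big).
\end{equation}

For a real sequence $\xi=(\xi_k)_{k\ge1}$ define
\[
\av{\xi}_0:=0,\qquad\av{\xi}_n:=(1-\gamma_n)\av{\xi}_{n-1}+\gamma_n\xi_n,\qquad p_n:=\prod_{k\le n}(1-\gamma_k).
\]
This averaging is linear and monotone, and $\av{1}_n=1-p_n$. Since $\sum_n\gamma_n=\infty$, we have $p_n\to0$ and $\limsup_n\av{\xi}_n\le\limsup_n\xi_n$.

The next lemma is the basic estimate for the multiplier update. It requires a bound on the values of the objective, but none on its slopes.

\begin{lem}\label{lem_step}
Let $h:[0,1]\to[0,B]$ be concave, with supergradient $s$ at $v\in(0,1)$. Let $0<\beta\le1/(2B)$ and $v':=v+\beta v(1-v)s$. Then $v'\in(0,1)$, and for all $w\in[0,1]$ and $M\ge B$,
\[
h(w)-h(v)\le\Big(\frac w\beta+M\Big)\log\frac{v'}{v}+\Big(\frac{1-w}\beta+M\Big)\log\frac{1-v'}{1-v}+4\beta Mh(v).
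\]
\end{lem}
\begin{proof}
By reflecting $[0,1]$ we may assume $s\ge0$. Put $s_+:=(1-v)s$ and $s_-:=vs$. From $0\le h(0)\le h(v)-vs$ we get $s_-\le h(v)\le B$. Hence
\[
\frac{v'}v=1+\beta s_+\ge1,\qquad\frac{1-v'}{1-v}=1-\beta s_-\ge\frac12,
\]
and $v'\in(0,1)$. Concavity gives $h(w)-h(v)\le s(w-v)=ws_+-(1-w)s_-$. We also have $h(w)-h(v)\le M-s_-$. Therefore
\[
h(w)-h(v)\le\min\{ws_+,M\}-(1-w)s_- .
\]
Now use $\log(1+x)\ge x/(1+x)$ for $x>-1$. First,
\[
\Big(\frac w\beta+M\Big)\log(1+\beta s_+)\ge\frac{ws_++\beta s_+M}{1+\beta s_+}\ge\min\{ws_+,M\},
\]
because the fraction is a convex combination of $ws_+$ and $M$. Second,
\[
\Big(\frac{1-w}\beta+M\Big)\log(1-\beta s_-)\ge-(1-w)s_--\frac{\beta s_-\big(M+(1-w)s_-\big)}{1-\beta s_-}\ge-(1-w)s_--4\beta Mh(v).
\]
Adding these two inequalities proves the claim.
\end{proof}

\begin{lem}\label{lem_regret}
Let $h_k:[0,1]\to[0,B]$, $k\ge1$, be any concave functions, and let $w\in[0,1]$. Write $v_k':=v_k+\beta_kv_k(1-v_k)s_k$, where $s_k$ is a supergradient of $h_k$ at $v_k$.
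\begin{itemize}
\item[(i)] If $\beta_k=\beta\in(0,1/(2B)]$, $v_1=1/2$ and $v_{k+1}=v_k'$, then
\[
\sum_{k\le n}\big(h_k(w)-h_k(v_k)\big)\le\frac2\beta+4\beta B\sum_{k\le n}h_k(v_k).
\]
\item[(ii)] If $\beta_k=\gamma_k/(2B\sqrt{\bar\gamma_k})$, $v_0'=1/2$ and $v_k=(1-\gamma_k)v_{k-1}'+\gamma_k/2$, then
\[
\av{h_\cdot(w)-h_\cdot(v_\cdot)}_n\le3Bp_n+5B\av{\sqrt{\bar\gamma}}_n .
\]
\end{itemize}
\end{lem}
\begin{proof}
For (i), sum Lemma~\ref{lem_step} with $M=B$. The logarithms telescope and contribute at most $(1/\beta+2B)\log2\le2/\beta$.

For (ii), note that $\beta_k\le1/(2B)$, and define on $(0,1)$
\[
\Phi_k(u):=-B\big(2w\sqrt{\bar\gamma_k}+\bar\gamma_k\big)\log u-B\big(2(1-w)\sqrt{\bar\gamma_k}+\bar\gamma_k\big)\log(1-u),\qquad\Phi_0:=\Phi_1 .
\]
These functions are nonnegative, convex and nonincreasing in $k$. For $k\ge1$ we have $\Phi_k(1/2)\le4B\sqrt{\bar\gamma_k}\log2\le3B\sqrt{\bar\gamma_k}$. Lemma~\ref{lem_step} with $M=B\bar\gamma_k/\gamma_k$, multiplied by $\gamma_k$, gives
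\[
\gamma_k\big(h_k(w)-h_k(v_k)\big)\le\Phi_k(v_k)-\Phi_k(v_k')+2B\gamma_k\sqrt{\bar\gamma_k}.
\]
This also holds, trivially, if $\gamma_k=0$. By convexity,
\[
\Phi_k(v_k)\le(1-\gamma_k)\Phi_{k-1}(v'_{k-1})+3B\gamma_k\sqrt{\bar\gamma_k}.
\]
Hence $Y_k:=\av{h_\cdot(w)-h_\cdot(v_\cdot)}_k+\Phi_k(v_k')$ satisfies $Y_0\le3B$ and $Y_k\le(1-\gamma_k)Y_{k-1}+5B\gamma_k\sqrt{\bar\gamma_k}$. Iterate this and use $\Phi_n\ge0$.
\end{proof}

\begin{lem}\label{lem_slln}
\begin{itemize}
\item[(i)] The validity of the condition ``$\sum_j\vartheta^{m_j(b)}<\infty$ for all $b\in(0,1]$'' does not depend on $\vartheta\in(0,1)$.
\item[(ii)] If the rates are admissible and $(\xi_k)$ are uniformly bounded martingale differences, then $\av{\xi}_n\to0$ almost surely.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $l\in\N$. If $m$ rates sum to at least $b$, the largest $\lceil m/l\rceil$ of them sum to at least $b/l$. Thus $m_j(b)\ge l(m_j(b/l)-1)$. Given $\vartheta_1,\vartheta_2\in(0,1)$, choose $l$ with $\vartheta_2^l\le\vartheta_1$. Then $\vartheta_2^{m_j(b)}\le\vartheta_1^{m_j(b/l)-1}$, which proves (i).

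(ii) We may assume $|\xi_k|\le1$. Put $M_j:=\max_{n\in J_j}|\sum_{n_{j-1}<k\le n}\gamma_k\xi_k|$. Fix $b\in(0,1]$ and let $m=m_j(b)$. The rates in $J_j$ sum to less than $2$, and the largest $m-1$ of them sum to less than $b$. Each remaining rate is at most $2/m$, so the squares of the remaining rates sum to at most $4/m$. By \eqref{eq_AH},
\[
\PP(M_j\ge2b)\le2\exp\big(-b^2m_j(b)/8\big).
\]
This is summable by (i), so $M_j\to0$ almost surely. The weights $\prod_{k<l\le n}(1-\gamma_l)$ lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts therefore gives, for $n\in J_j$,
\[
|\av{\xi}_n|\le|\av{\xi}_{n_{j-1}}|\prod_{n_{j-1}<l\le n}(1-\gamma_l)+2M_j .
\]
For $n=n_j$ the product is at most $e^{-1}$. Hence $\av{\xi}_{n_j}\to0$, and then $\av{\xi}_n\to0$.
\end{proof}

\subsection{Proofs}\label{sec_proofs}
\begin{proof}[Proof of Proposition~\ref{prop_dual}]
The function $\phi(f,u,z)+Hu$ is a minimum of finitely many nondecreasing affine functions of $u$, and $s+H$ is the slope of an active one. If $y$ is the minimizer, comparison with the point $z$ gives
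\[
0\le Huc(z,y)/\rho\le f(y)+Huc(z,y)/\rho\le f(z)\le H .
\]
This proves (i), and (ii) is immediate. The minimum in (iii) is a feasible and bounded linear program in the coupling, restricted to pairs of finite cost. Dualizing the budget constraint with the multiplier $Hu/\rho$ gives the first equality; see \cite{BDT} for general spaces. The second holds because $G_i(f,u)\le H-Hu<0\le G_i(f,0)$ for $u>1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_rates}]
By the Cauchy--Schwarz inequality, $2^{-m_j(b)}\le1/m_j(b)\le b^{-2}\sum_{k\in J_j}\gamma_k^2$. Hence square summable rates are admissible. All indices in $J_j$ are at least $j$, so $m_j(b)\ge b/\bar\gamma_j$. If $\gamma_n\log n\to0$, then $m_j(b)/\log j\to\infty$, and the rates are admissible. If $\gamma_n\ge b$ infinitely often, then $m_j(b)=1$ infinitely often, and they are not.

Finally, let the rates be nonincreasing, with $\gamma_n\ge b/\log n$ for some $b\in(0,1]$ and infinitely many $n$. For such an $n$, at least $bn/(2\log n)-1$ blocks lie in $\{1,\dots,n\}$. Each of them has $m_j(b)\le1+\log n$, and so $2^{-m_j(b)}\ge n^{-\log2}/2$. Since $\log2<1$, the series diverges.
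\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Fix a pair $i$, with visiting times $t_1<t_2<\cdots$. Put $\G_{k-1}:=\F_{t_k}$, $Z_k:=X'_{t_k}$ and $f_k:=f_i^{Q_{t_k}}$. Let $v_k$ be the multiplier used at time $t_k$, and let $Q_{(k)}$ be the entry at $i$ after $k$ updates. Then $f_k$ and $v_k$ are $\G_{k-1}$-measurable. The variable $Z_k$ is $\G_k$-measurable, with conditional law $\hP(i)$ given $\G_{k-1}$. In particular, the $Z_k$ are independent and identically distributed.

Let $e_t:=\|Q_t-Q^*\|_\infty$. For Algorithm~\ref{algo_1} this sequence is bounded, since all targets lie in $[-H,H]$. Let $u^*\in[0,1]$ maximize $G_i(f_i^*,\cdot)$, so that $G_i(f_i^*,u^*)=Q^*(i)$. Define the bounded martingale differences
\[
\xi_k:=\phi(f_i^*,v_k,Z_k)-G_i(f_i^*,v_k),\qquad\xi_k^*:=\phi(f_i^*,u^*,Z_k)-Q^*(i).
\]
Proposition~\ref{prop_dual} gives
\[
\phi(f_k,v_k,Z_k)-Q^*(i)\le\xi_k+\alpha e_{t_k},\qquad\phi(f_k,u^*,Z_k)-Q^*(i)\ge\xi_k^*-\alpha e_{t_k}.
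\]
By \eqref{eq_Q},
\[
Q_{(n)}-Q^*(i)=p_n\big(Q_{(0)}-Q^*(i)\big)+\av{\phi(f_\cdot,v_\cdot,Z_\cdot)-Q^*(i)}_n .
\]
Lemma~\ref{lem_regret}(ii) applies on every path, with $h_k=\phi(f_k,\cdot,Z_k)+H$, $B=2H$ and $w=u^*$. With $R_n:=(e_0+6H)p_n+10H\av{\sqrt{\bar\gamma}}_n$ we obtain
\begin{equation}\label{eq_sandwich}
\av{\xi^*}_n-\alpha\av{e_{t_\cdot}}_n-R_n\ \le\ Q_{(n)}-Q^*(i)\ \le\ \av{\xi}_n+\alpha\av{e_{t_\cdot}}_n+R_n .
\end{equation}

\emph{Part (i).} Admissibility gives $\bar\gamma_n\to0$, and hence $R_n\to0$. By Lemma~\ref{lem_slln}(ii), both noise averages in \eqref{eq_sandwich} tend to $0$ almost surely. Thus $\limsup_n|Q_{(n)}-Q^*(i)|\le\alpha\limsup_te_t$. Taking the maximum over the finitely many pairs yields $\limsup_te_t\le\alpha\limsup_te_t$. Since $e_t$ is bounded, $e_t\to0$.

\emph{Part (ii).} Let $i$ be a pair that witnesses nondegeneracy, and let $v_k\ge0$ now be arbitrary $\G_{k-1}$-measurable multipliers. For each $u\ge0$, the function $\phi(f_i^*,u,\cdot)-Q^*(i)$ has nonpositive mean under $\hP(i)$ and does not vanish identically on the support. Its minimum over the support is therefore negative. This minimum is continuous in $u$ and tends to $-\infty$ as $u\to\infty$, so it is at most $-d$ for some $d>0$ independent of $u$.

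Put $\zeta_k:=\phi(f_i^*,v_k,Z_k)-Q^*(i)$, and let $\vartheta\in(0,1)$ be a lower bound for the atoms of $\hP(i)$. Then $\PP(\zeta_k\le-d\mid\G_{k-1})\ge\vartheta$. By Lemma~\ref{lem_slln}(i), there is $b\in(0,1]$ with $\sum_j\vartheta^{m_j(b)}=\infty$. Choose $S_j\subset J_j$ with $|S_j|=m_j(b)$ and $\sum_{k\in S_j}\gamma_k\ge b$, and define
\[
E_j:=\Big\{\sum_{k\in J_j}\gamma_k\zeta_k\le-\frac{bd}2\Big\},\qquad
\Lambda_j:=\prod_{k\in S_j}\frac{\mathbf 1_{\{\zeta_k\le-d\}}}{\PP(\zeta_k\le-d\mid\G_{k-1})}\le\vartheta^{-m_j(b)} .
\]
We have $\E[\Lambda_j\mid\G_{n_{j-1}}]=1$. Under the probability measure with density $\Lambda_j$, we have $\sum_{k\in S_j}\gamma_k\zeta_k\le-bd$. For $k\notin S_j$, the conditional law of $Z_k$ given $\G_{k-1}$ is unchanged. These $\zeta_k$ therefore still have nonpositive conditional mean, and they lie in predictable intervals of length $H$. Since $\sum_{k\in J_j}\gamma_k^2\le2$, inequality \eqref{eq_AH} gives
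\[
\PP(E_j\mid\G_{n_{j-1}})\ge\vartheta^{m_j(b)}\,\E[\Lambda_j\mathbf 1_{E_j}\mid\G_{n_{j-1}}]\ge\vartheta^{m_j(b)}\big(1-e^{-b^2d^2/(4H^2)}\big).
\]
By the conditional Borel--Cantelli lemma, almost surely infinitely many $E_j$ occur.

On the event $\{Q_t\to Q^*\}$ we have $f_k\to f_i^*$, and so $Q_{(k)}-Q_{(k-1)}=\gamma_k(\zeta_k+o(1))$. Summing over $J_j$ gives $\sum_{k\in J_j}\gamma_k\zeta_k\to0$. Hence this event is null. The argument is the same if $\Pi$ is omitted, as in \cite{NS}.

\emph{Part (iii).} Let $\ell(n):=\sqrt{\log\log(n+16)/(n+16)}$. Here $\kappa>1/2$ and $p_n\sim C_\kappa n^{-\kappa}$ for some $C_\kappa>0$. Moreover,
\[
\av{\xi}_n=p_n\sum_{k\le n}\frac{\gamma_k}{p_k}\,\xi_k,\qquad\frac{\gamma_k}{p_k}\sim\frac{\kappa}{C_\kappa}k^{\kappa-1}.
\]
Comparison with integrals gives $R_n=O(n^{-1/2})$ and $\av{\ell}_n\sim\frac{\kappa}{\kappa-1/2}\ell(n)$. Apply \eqref{eq_AH} up to time $2^j$, with $x$ a large multiple of $2^{j(\kappa-1/2)}\sqrt{\log j}$. The Borel--Cantelli lemma shows that $\av{\xi}_n$ and $\av{\xi^*}_n$ are almost surely $O(\ell(n))$.

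Let $\mu>0$ be the limiting frequency of $i$, so that $t_n\sim n/\mu$. For $t_n<t\le t_{n+1}$ we have $Q_t(i)=Q_{(n)}$, and as $t\to\infty$,
\[
\ell(t)\sim\sqrt\mu\,\ell(n),\qquad\av{\ell(t_\cdot)}_n\sim\frac{\kappa}{\kappa-1/2}\,\ell(t).
\]
Since $\kappa>H/2$, we can choose $\alpha'$ with $\alpha\kappa/(\kappa-1/2)<\alpha'<1$. Put $U_t:=\max_{t'\le t}e_{t'}/\ell(t')$. Applying \eqref{eq_sandwich} to all pairs gives
\[
e_t/\ell(t)\le\alpha'U_{t-1}+W
\]
for all large $t$, with an almost surely finite $W$. Hence $U_t\le\max\{U_{t-1},W/(1-\alpha')\}$ for all large $t$, and $U_t$ is bounded.

Now let $i$ witness nondegeneracy. On the event $\{e_t=o(\ell(t))\}$, the left inequality in \eqref{eq_sandwich} gives $\limsup_n\av{\xi^*}_n/\ell(n)\le0$. But the $\xi_k^*$ are independent, identically distributed, centered, bounded and not constant. The sum $\sum_{k\le n}(\gamma_k/p_k)\xi_k^*$ has variance $\nu_n\asymp n^{2\kappa-1}\to\infty$, and its last term is $O(n^{\kappa-1})=o(\sqrt{\nu_n/\log\log\nu_n})$. Kolmogorov's law of the iterated logarithm gives $\limsup_n\av{\xi^*}_n/\ell(n)>0$ almost surely. So the event is null.
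\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_vr}]
Given the history at the start of a round, the successors used for any one pair are independent with law $\hP(i)$. Also, $Q\le\T Q$ implies $Q\le Q^*$, by iterating $\T$. Suppose that an epoch starts with
\begin{equation}\label{eq_inv}
0\le\bar Q\le\T\bar Q,\qquad\|Q^*-\bar Q\|_\infty\le\Delta .
\end{equation}
This holds in the first epoch. We show that the epoch ends with the same properties for $\Delta/2$, unless one of the concentration estimates below fails. Each estimate will fail with conditional probability at most $2e^{-L}$, given that those of the earlier rounds hold.

Fix $i$, let $u^*\in[0,1]$ maximize $G_i(f_i^*,\cdot)$, and write $\bar G:=G_i(\bar f,\cdot)$. By \eqref{eq_inv},
\begin{equation}\label{eq_ustar}
\bar G(u^*)\ge Q^*(i)-\Delta\ge\bar Q(i)-\Delta .
\end{equation}
Since $2^{-K}\le\tau/H$, Proposition~\ref{prop_dual}(i) gives, for every $f:\X\to[0,H]$,
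\begin{equation}\label{eq_right}
G_i(f,u')\ge G_i(f,u)-\tau\qquad\text{whenever }u\le u'\le u+2^{-K}.
\end{equation}

\emph{Step 1: Localization.} Consider a test at $u$, and let $D:=u\,\E_{Z\sim\hP(i)}[s(\bar f,u,Z)]$. By Proposition~\ref{prop_dual}(i) and \eqref{eq_AH}, each of the estimates $|\widehat G-\bar G(u)|\le\Delta$ and $|\widehat D-D|\le\Delta$ fails with probability at most $2e^{-L}$. Assume that they hold in all tests.

An accepted point satisfies $\bar G(u)\ge\bar Q(i)-5\Delta$. Any other tested point satisfies $\bar G(u)<\bar Q(i)-3\Delta$. Since $D/u$ is a supergradient of $\bar G$ at $u$, \eqref{eq_ustar} then gives $D(u^*-u)/u>2\Delta$. So either $u<u^*$ and $D>0$, or $u>u^*$ and $D<-2\Delta$. Hence low points lie to the left of $u^*$ and high points lie to its right.

In the first bisection, the final left endpoint is $0$ or low, so it is at most $u^*$. The right endpoint $u_0$ is accepted or is at least $u^*$. In the second bisection, $u_1\ge u^*$, and the final left endpoint is accepted or is at most $u^*$. Thus each final interval contains an accepted point or $u^*$. By \eqref{eq_ustar} and \eqref{eq_right},
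\begin{equation}\label{eq_ends}
\bar G(u_l)\ge\bar Q(i)-5\Delta-\tau\qquad\text{for }l=0,1 .
\end{equation}
Moreover, $u_0\le u^*+2^{-K}$ and $u_1\ge u^*$. Therefore $\max\{u_0,u^*\}=u_w$ for some $w\in[0,1]$, and
\begin{equation}\label{eq_w}
u^*\le u_w\le u^*+2^{-K}.
\end{equation}

\emph{Step 2: Recentering.} By \eqref{eq_sigma} and $\|\bar f-f_i^*\|_\infty\le\Delta$, the variable $\phi(\bar f,u_l,Z)$ has standard deviation at most $\sigma+\Delta$. Its range has length at most $H$. By \eqref{eq_Fr} and the choice of $N_2$, each of the estimates
\begin{equation}\label{eq_g}
|g_l-\bar G(u_l)|\le\tau,\qquad l=0,1,
\end{equation}
fails with probability at most $2e^{-L}$. Assume that both hold.

\emph{Step 3: Improvement.} Suppose that a round starts with $\bar Q\le Q\le\T Q$, as the first one does. Put $g:=\min\{g_0,g_1\}$ and $h(v,z):=\psi(v,z)-g$. Then
\[
h(v,z)=\big[\phi(f,u_v,z)-(1-v)\phi(\bar f,u_0,z)-v\,\phi(\bar f,u_1,z)\big]+\big[(1-v)g_0+vg_1-g\big].
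\]
The first bracket is nonnegative, because $f\ge\bar f$ and a concave function lies above its chords. It is at most $H$ by Proposition~\ref{prop_dual}(i). The second bracket lies in $[0,2H]$. So $h(\cdot,z)$ is a concave function from $[0,1]$ to $[0,3H]$, with supergradient $\psi'(\cdot,z)$.

By \eqref{eq_g}, for every $v\in[0,1]$ and $Z\sim\hP(i)$,
\begin{equation}\label{eq_bias}
|\E[\psi(v,Z)]-G_i(f,u_v)|\le\tau .
\end{equation}
We have $G_i(f,u_v)\le\T Q(i)\le Q^*(i)\le\bar Q(i)+\Delta$, and $g\ge\bar Q(i)-5\Delta-2\tau$ by \eqref{eq_ends} and \eqref{eq_g}. Since $0\le h\le3H$, it follows that
\begin{equation}\label{eq_small}
\E[h(v,Z)]\le6\Delta+3\tau\le7\Delta,\qquad\operatorname{Var}(h(v,Z))\le3H\,\E[h(v,Z)]\le21H\Delta .
\end{equation}

Let $\widehat\psi$ and $\widehat\psi_w$ be the averages of $\psi(v_k,Z_k)$ and $\psi(w,Z_k)$ over the round. By \eqref{eq_Fr} and \eqref{eq_small}, each is within $\tau$ of the average of the corresponding conditional means, except with probability at most $2\exp(-N_3\tau^2/(44H\Delta))\le2e^{-L}$. Assume that both estimates hold. Then the average of $h(v_k,Z_k)$ is at most $8\Delta$. Since $\beta\le1/(6H)$, Lemma~\ref{lem_regret}(i) with $B=3H$ gives
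\[
\widehat\psi_w-\widehat\psi\le\frac{2}{\beta N_3}+96\beta H\Delta\le\frac\tau2+\frac\tau2=\tau .
\]
Combining this with \eqref{eq_bias}, \eqref{eq_w} and \eqref{eq_right}, we get
\[
\T Q(i)+2\tau\ \ge\ \widehat\psi\ \ge\ G_i(f,u_w)-3\tau\ \ge\ G_i(f,u^*)-4\tau\ \ge\ Q^*(i)-\alpha\|Q^*-Q\|_\infty-4\tau .
\]
The updated table $Q'$ therefore satisfies
\[
Q\le Q'\le\T Q\le\T Q',\qquad\|Q^*-Q'\|_\infty\le\alpha\|Q^*-Q\|_\infty+6\tau .
\]
After $\lceil2H\rceil$ rounds the error is at most $e^{-2}\Delta+6H\tau\le\Delta/2$. This proves \eqref{eq_inv} for the next epoch.

\emph{Conclusion.} There are at most $K$ epochs. Each uses $4K+2+2\lceil2H\rceil\le12KH$ estimates per pair. The probability of any failure is thus at most $24K^2H|\X||A|e^{-L}=\delta$. If none occurs, the output satisfies $0\le Q\le\T Q$ and $Q^*-\eta\le Q\le Q^*$. With $V_Q:=\max_aQ(\cdot,a)$ we then have
\[
V_Q(x)\le\E_P\big[r(x,\pi(x),\cdot)+\alpha V_Q\big]\qquad\text{for all }x\in\X,\ P\in\mathcal P(x,\pi(x)).
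\]
Iterating this along any sequence of kernels from the ambiguity sets gives $V^\pi\ge V_Q\ge V-\eta$.

An epoch has $2K+1+\lceil2H\rceil$ rounds. Since $\Delta\le H$, their quotas sum to
\[
2KN_1+N_2+\lceil2H\rceil N_3=O\Big(L\Big(\frac{H^2(K+\sigma^2)}{\Delta^2}+\frac{H^4}{\Delta}\Big)\Big),
\]
with a universal constant. Summing over the geometric sequence of levels $\Delta>\eta$ gives the bound on $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_lower}]
We use a two-point testing argument, as in \cite{AMK}. Call $\{0\}$ and the sets $\{x_j,y_j\}$ clusters. Let $\T_\infty$ and $Q^*_\infty$ correspond to the cost that equals $|z-y|^q$ within a cluster and $\infty$ between clusters. A coupling of cost at most $\varepsilon^q$ moves mass at most $(\varepsilon/R)^q$ between clusters. Leaving this mass in place shows that $0\le\T_\infty Q-\T Q\le H(\varepsilon/R)^q$ for all $Q$. Hence
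\[
0\le Q_\infty^*-Q^*\le H^2(\varepsilon/R)^q\le\eta/2 .
\]

For the modified cost, the states $0$ and $y_j$ have the maximal value $H$. At $(x_j,a)$, the worst case moves mass $1/2$ from $y_j$ to $x_j$, which uses the whole budget. Fix $i=(x_j,a)$. Under $\hP_0$ we get $Q^*_\infty(i)=0$, and hence $Q^*(i)=0$. Under $\hP_i$ the action $a$ is optimal at $x_j$, and $Q_\infty^*(i)=\alpha(\theta H+(1-\theta)Q_\infty^*(i))$. Since $\alpha\ge1/2$ and $\theta H\le1/2$,
\[
Q_\infty^*(i)=\frac{\alpha\theta H^2}{1+\alpha\theta H}\ge3\eta,\qquad\text{and so}\qquad Q^*(i)>2\eta .
\]
The event $\{Q(i)\le\eta\}$ therefore has probability at least $2/3$ under $\hP_0$ and at most $1/3$ under $\hP_i$.

Let $N(i)$ be the number of samples drawn at $i$, and let $\operatorname{kl}$ be the relative entropy of two Bernoulli laws. By \cite[Lemma~1]{KCG}, the sum over all pairs of the expected number of samples times the relative entropy of one sample is at least the $\operatorname{kl}$-divergence between the two probabilities of any event determined at the stopping time. The kernels differ only at $i$, so
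\[
\E_0[N(i)]\,\operatorname{kl}\big(\tfrac12,\tfrac12+\theta\big)\ge\operatorname{kl}\big(\tfrac23,\tfrac13\big)=\tfrac13\log2 .
\]
As $\theta\le1/4$, we have $\operatorname{kl}(\frac12,\frac12+\theta)=-\frac12\log(1-4\theta^2)\le4\theta^2$. Thus $\E_0[N(i)]\ge H^4/(1500\eta^2)$. Summing over the $k|A|=(|\X|-1)|A|/2$ choices of $i$ completes the proof.
\end{proof}

\end{document}
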